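\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathcal F}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A lower bound for causal birth and death updates of multi-colour random mosaics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{verse}
{\footnotesize
\noindent
We study van Lieshout's consistent polygonal fields on the square lattice with constant line activity. For two colours, adding a particle birth site need only alter the edges along one or two paths. For three or more colours we show that no such principle holds in two parameter ranges: at small activity when corners are rare, and at any activity when there are many colours and the corner parameter is small. In these ranges, every update rule that is causal and satisfies detailed balance changes a positive fraction of all edges ahead of the new site, with probability bounded away from zero. A three-colour example in which the expected change is bounded shows that some restriction on the parameters is necessary.
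}
\end{verse}

\section{Introduction}

The polygonal Markov fields of Arak and Surgailis \cite{AS} are random coloured tessellations of the plane whose edges can be read as the trajectories of particles moving on a line. This dynamic representation is also a tool for simulation. Schreiber \cite{S05} observed that, for two colours and non-intersecting contours, a new particle birth site can be inserted in such a way that the old edges are kept everywhere except along one curve, the disagreement loop. Algorithms for image segmentation \cite{KLS} and perfect simulation \cite{LS07} build on his work, and a discrete version was given in \cite{SL10}.

Van Lieshout \cite{L} extended the discrete fields to any number $k$ of colours and proposed birth and death dynamics for them. As she points out, the loop principle does not carry over. Her algorithm follows the discrepancy forward in time, node by node, re-uses old trajectories where it can, and stops when the old and new configurations agree again. She proves convergence to the correct law, but gives no bound on the size of an update. One may therefore ask whether a more careful re-use of trajectories could make updates as small as they are for two colours.

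We show that, in two parameter ranges, it cannot. Consider the square lattice with line activity $\pi$ and corner parameter $\alpha_V$. We allow any rule that satisfies detailed balance and is causal, in the sense that its decision at a node depends only on the old and new configurations in the quadrant preceding that node. We prove that a single birth then changes, on average, of order $\pi n^2$ segments in the $n\times n$ square ahead of it. This is the order of the total edge length in the square, so re-use gains only a constant factor over drawing a fresh sample. For two colours, $4n$ changes always suffice. The lower bound holds
\begin{itemize}
\item for every $k\geq3$, if $\pi$ and $\alpha_V$ are small enough;
\item for every $\alpha_V\in(0,1]$, if $k$ is large enough and $\pi$ small enough;
\item for every $\pi\in(0,1)$, if $k$ is large enough and $\alpha_V$ small enough.
\end{itemize}
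In the first two cases the constants are uniform in the continuum limit $\pi\to0$.

In physics, the growth of a discrepancy between two coupled systems is called damage spreading. Hinrichsen, Weitz and Domany \cite{HWD} proposed asking whether it occurs under all local couplings, and located such a phase of the Domany--Kinzel automaton by simulation and comparison arguments. The closest rigorous result known to us is due to B\'erard \cite{B22}: for addition modulo two with weak noise, no coupling by i.i.d.\ local update functions is successful. There the damage is driven by a nearly deterministic linear rule. Here the rules are far from deterministic on the scale of an edge, and the expected number of descendants of a particle at any later time is at most one. Growth has to come from the interaction between altered and unaltered particles, much as in the biased voter model \cite{BG}, but we have no monotonicity to work with. The main idea is to use a conditional independence property of the field to bound the number of contacts between altered and unaltered edges, uniformly over all couplings.

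The paper is organised as follows. Section~\ref{S:def} recalls the model and states the main theorem. In Section~\ref{S:pairs} we derive general properties of causal couplings. The two parameter ranges are treated in Sections~\ref{S:small} and~\ref{S:many}. Section~\ref{S:example} contains an example in which updates stay small, and we end with a discussion.

\section{Consistent fields and their birth and death updates}
\label{S:def}

Pixels are indexed by $z=(i,j)\in\N^2$, where $\N=\{0,1,\dots\}$, and are ordered coordinatewise. The {\em time} of $z$ is $i+j$ and its {\em position} is $i-j$. A {\em segment} is the common side of two adjacent pixels, the larger of which is its {\em upper pixel}. It has the time of its upper pixel and the position of its midpoint. In a colouring by $\{1,\dots,k\}$, a segment is {\em occupied} if it separates different colours. Occupied segments are regarded as steps of particles that move right or up.

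A {\em node} is the common corner of four pixels. We label it by the largest one, $z$, whose time and position it takes. The two segments with upper pixel $z$ are {\em outgoing}, and the other two are {\em incoming}.

Fix $\pi\in(0,1)$ and $\alpha_V\in[0,1]$, and put
\[
\alpha_T=\frac12\Big(\alpha_V+\frac{1-\alpha_V}{k-1}\Big),\qquad
a=\frac{\alpha_V}{k-1},\qquad b=\frac{k-2}{k-1}\,\alpha_T,\qquad p=\frac{\pi}{1+\pi}.
\]
By \cite[Theorem~2 and Corollary~3]{L}, the consistent field is generated as follows. The origin gets a uniform colour. Along each axis the colours form a Markov chain with $Q(u,u)=1-p$ and $Q(u,v)=p/(k-1)$ for $v\neq u$. Any other pixel $(i,j)$ gets colour $x$ with probability $K(x\mid u,v,w)$, where $u,v,w$ are the colours of its predecessors $(i-1,j-1)$, $(i-1,j)$, $(i,j-1)$. There are four cases.
\begin{itemize}
\item No incoming particle ($u=v=w$). With probability $a\pi^2$ there is a {\em birth} and $x$ is uniform on the other colours. Otherwise $x=u$.
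\item One particle ($u=w\ne v$, or symmetrically). It {\em turns} ($x=u$) with probability $a\pi$. It {\em splits} with probability $b\pi$, and then $x$ is uniform outside $\{u,v\}$. Otherwise $x=v$.
\item A {\em matched collision} ($u\neq v=w$). Both particles die ($x=v$) with probability $\alpha_V$. Otherwise they cross and $x$ is uniform outside $\{v\}$.
\item An {\em unmatched collision} ($u,v,w$ distinct). Each particle is the sole survivor ($x=v$ or $x=w$) with probability $\alpha_T$. Otherwise they cross and $x$ is uniform outside $\{v,w\}$.
\end{itemize}
Births, turns and double deaths produce the corners, or V-vertices, of the mosaic. For a colouring $x$ we write $K_z(x)$ for the factor $Q$ or $K$ at pixel $z$. The segments of any fixed time are occupied independently with probability $p$ \cite[Corollary~2]{L}.

Let $r=\pi/(k-1)$. The weight $(1+\pi)^2Q(u,v)Q(u,w)K(x\mid u,v,w)$ equals
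\[
1-a\pi^2,\qquad r(1-(a+b)\pi),\qquad \alpha_Vr^2,\qquad \alpha_Tr^2,\qquad \frac{1-\alpha_V}{k-1}\,r^2
\]
according as the node carries no edge, a straight edge, a corner, a vertex of degree three or one of degree four. It is thus invariant under the symmetries of the square. Its sum over $x$ is $(1+\pi)^2Q(u,v)Q(u,w)$, so by symmetry
\begin{equation}
\label{E:pickard}
\sum_w Q(u,w)K(x\mid u,v,w)=Q(v,x).
\end{equation}

Now let $D$ be a rectangle of pixels containing the origin, and let $P$ be the law of the field on $D$. Call a pixel $o\ne(0,0)$ {\em empty} if it has the same colour as all its predecessors. Call it a {\em birth site} if its predecessors have a common colour that differs from its own.

\begin{defn}
\label{D:rule}
A {\rm causal update rule} at $o$ consists of a birth move and a death move. The birth move turns a colouring $x$ in which $o$ is empty into a colouring $y$ in which $o$ is a birth site. It visits the pixels in order of time and chooses $y_z$ with a probability $g_z$ that may depend on $(x_{z'})_{z'\le z}$ and $(y_{z'})_{z'<z}$. The death move goes from $y$ to $x$ in the same manner, with probabilities $g_z'$. We require detailed balance: for some birth rate $\rho>0$ and all such $x,y$,
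\begin{equation}
\label{E:balance}
\rho\,P(x)\prod_z g_z=P(y)\prod_z g_z'.
\end{equation}
\end{defn}

The birth and death moves of \cite[Section~4]{L} are of this kind. Their states also record discarded births, as an extra mark at each pixel, and Lemma~\ref{L:rule} below holds for marked states with the same proof.

For $k=2$, consider the rule that keeps the outgoing segments at a node if the incoming ones are unchanged, and redraws them otherwise. All nodes have even degree, so the number of changed segments cannot increase at a node after $o$. Hence at most two segments of any given time are changed. This is the disagreement loop principle of \cite{S05,SL10}.

It is convenient to forget the algorithm and keep only the coupling it produces. Let $\xi_z$, $z\in\N^2$, be independent random elements, called the noise. Set $\F_z=\sigma(\xi_{z'}:z'\le z)$ and $\F_z^-=\sigma(\xi_{z'}:z'<z)$.

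\begin{defn}
A random colouring $X$ is {\rm causal beyond $o$} if every $X_z$ is $\F_z$-measurable and, for $z\not\le o$, the law of $X_z$ given $\F_z^-$ is the one prescribed by $K_z$. A pair $(X,Y)$ is causal beyond $o$ if both copies are, for the same noise. When $o$ is the origin we just say {\rm causal}.
\end{defn}

\begin{lem}
\label{L:rule}
Let $X$ have law $P$ conditioned on $o$ being empty, and let $Y$ result from the birth move of a causal update rule. Then $(X,Y)$ is distributed as the restriction to $D$ of a pair that is causal beyond $o$.
\end{lem}

\begin{proof}
Summing (\ref{E:balance}) over $(x_z,y_z)$ for a maximal pixel $z\not\le o$ removes the factors with index $z$ from both sides. By repetition, (\ref{E:balance}) holds on every downward closed set containing $o$. For $z\not\le o$, compare this identity on $A=\{z':z'\le o\mbox{ or }z'<z\}$ and on $A\cup\{z\}$. We get $K_z(x)g_z=K_z(y)g_z'$ for every history of positive probability. So, given the history, $(X_z,Y_z)$ follows a coupling of the two prescribed laws that depends on pixels $z'<z$ only. Realise this coupling with $\xi_z$, let $\xi_{(0,0)}$ generate all pixels $z\le o$, and continue the copies independently outside $D$.
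\end{proof}

A segment is {\em discrepant} if it is occupied in exactly one of $X$ and $Y$. Let $\Delta_n$ be the number of discrepant segments between pixels of $o+[0,n]^2$.

\begin{thm}
\label{T:main}
There are positive functions $\delta_1$ and $\delta_2$ with the following property. Suppose that $k\geq3$ and that either
\begin{description}
\item[(a)] for some $\tau>0$ we have $\alpha_T\geq\tau$ and $\max\{\pi,\alpha_V/(k-1)\}\le\delta_1(\tau)$; or
\item[(b)] $\alpha_T\le\delta_2(\pi)$.
\end{description}
Then there is $c>0$ such that for every $o$ and every pair that is causal beyond $o$,
\[
\PP(\Delta_n\geq c\pi n^2\mid\F_o)\geq c\qquad\mbox{for all }n\geq1/(c\pi)
\]
on the event that some segment with upper pixel $o$ is discrepant. In case (a), $c$ depends on $\tau$ only.
\end{thm}

The three cases listed in the introduction follow because
\begin{equation}
\label{E:alphaT}
\max\{\alpha_V,1/(k-1)\}\le2\alpha_T\le\alpha_V+1/(k-1).
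\end{equation}

\begin{cor}
Under (a) or (b), the birth move of any causal update rule, applied as in Lemma~\ref{L:rule}, satisfies $c^2\pi n^2\le\EE\Delta_n\le8\pi n^2$ whenever $n\geq1/(c\pi)$ and $o+[0,n]^2\subseteq D$.
\end{cor}

The upper bound holds since, by Lemma~\ref{L:cone} below, each segment of the square is occupied with probability $p$ in either copy. The theorem also has a consequence for perfect simulation.

\begin{cor}
Assume (a) or (b). Generate the pixels off the axes by $x=\phi(u,v,w,\xi_z)$, where the $\xi_z$ are i.i.d.\ and $\phi$ is any function that realises $K$. Let $C_z$ be the event that the colour of $z$ is the same for all colourings of the axes. Then $\sup_z\PP(C_z)<1$. Thus coupling from the past based on $\phi$ fails to terminate with positive probability.
\end{cor}

\begin{proof}
By translation invariance, $\PP(C_z)$ increases with $z$. Run two copies with independent axes and the same noise elsewhere. If the supremum were $1$, they would differ in $o(n^2)$ pixels of $[0,n]^2$ on average. But the segment between $(0,0)$ and $(0,1)$ is discrepant with positive probability, which contradicts Theorem~\ref{T:main}.
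\end{proof}

\section{Properties of causal pairs}
\label{S:pairs}

From now on $k\geq3$. For a single field, the next lemma is a familiar consequence of identities like (\ref{E:pickard}); see Pickard \cite{P} and Casse and Marcovici \cite{CM}. What matters here is that the conditioning may include the other copy.

\begin{lem}
\label{L:cone}
Let $X$ be causal beyond $o$ and let $z=(i,j)\geq o$.
\begin{description}
\item[(i)] For $j'\le j$, the law of $X_{i+1,j'}$ given $\F_z$ is $Q(X_{i,j'},\cdot)$. The same holds with the coordinates interchanged.
\item[(ii)] The restriction of $X$ to the quadrant $z+\N^2$ is causal, also conditionally on $\F_z$, if each $\xi_{z'}$ is regarded as part of the noise at $z'\vee z$.
\end{description}
\end{lem}

\begin{proof}
In (i) it makes no difference whether we condition on $\F_{i,j}$ or on $\F_{i,j'}$, because the additional noise is independent of $\F_{i+1,j'}$. For $j'=0$ the claim holds by definition. If it holds for $j'-1$, then $X_{i+1,j'-1}$ has law $Q(X_{i,j'-1},\cdot)$ given $\F_{i,j'}$, and (\ref{E:pickard}) gives the claim for $j'$. In (ii), the $\sigma$-fields at pixels off the new axes are unchanged, and the condition on the new axes is (i).
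\end{proof}

In particular, the edges of $X$ and of $Y$ in $o+\N^2$ have exactly the same law. The obstruction in Theorem~\ref{T:main} therefore lies entirely in the coupling.

For a segment $e$ with upper pixel $z\geq o$, write $\F_e=\F_z$. By (i), given $\F_e$, the other incoming segment at the next node is occupied with probability $p$, and then its upper pixel has a uniform colour among the $k-1$ possible ones. Put $q=p(2a+b)$. Using $(1-p)\pi=p$, we find for the collinear successor $e'$ of $e$ that
\begin{equation}
\label{E:line}
\begin{array}{ll}
\PP(e'\mbox{ vacant}\mid\F_e)=(1-p)a\pi+p(a+b)=q&\mbox{if $e$ is occupied},\\[2pt]
\PP(e'\mbox{ occupied}\mid\F_e)=(1-p)a\pi^2+p(a+b)\pi=q\pi&\mbox{if $e$ is vacant}.
\end{array}
\end{equation}

A rule may have unbounded memory, so distant parts of a causal pair need not be nearly independent. The following substitute will be enough. Let $G=60/(b(1-\pi))$.

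\begin{lem}
\label{L:decouple}
Let $(X,Y)$ be causal, let $\mathcal H$ be generated by the noise of the bottom row, and let $L\in\N$. On an extended probability space there is a pair $(\tilde X,\tilde Y)$ that is causal conditionally on $\mathcal H$ and, with probability at least $1-2e^{-pL}$, agrees with $(X,Y)$ on $\{(i,j):i\le L,\ j\geq GL\}$.
\end{lem}

\begin{proof}
Let $\tilde X=X$ on column $0$, and draw the rest of the bottom row of $\tilde X$ from $Q$ with fresh noise. At any other pixel, copy $X$ if the three predecessors agree with those in $X$, and otherwise draw from $K$ with fresh noise. Define $\tilde Y$ likewise. These colourings are causal for the enlarged noise. They remain so given $\mathcal H$, since their bottom rows use fresh noise and, above the bottom row, adding $\mathcal H$ to $\F_z^-$ does not affect the conditional law at $z$.

Explore along an increasing path from the origin. Step right if $X$ and $\tilde X$ agree at the current pixel, and up if they do not. By induction, when the path leaves a column, the two colourings agree on that column from there upwards. The path up to its arrival at $z$ is $\F_z$-measurable, so Lemma~\ref{L:cone} and (\ref{E:line}) apply at each step.

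On entering a column, the path finds a disagreement with probability at most $2p$. In that case let $M\in\{0,1,2\}$ count the colourings, among $X$ and $\tilde X$, in which the left side of the current pixel is occupied. The ascent ends at the latest when $M=0$. While $M>0$, its drift is at most $-q(1-\pi)$ by (\ref{E:line}). So from any state the remaining ascent has mean at most $2/(q(1-\pi))$.

With $\Lambda=\lceil4/(q(1-\pi))\rceil$, the ascent $H_i$ in column $i$ therefore exceeds $s\Lambda$ with conditional probability at most $2p\,2^{-s}$, for $s\in\N$. Hence the conditional mean of $(4/3)^{H_i/\Lambda}$ is at most $1+2p$, and
\[
\PP(H_1+\dots+H_L>11pL\Lambda)\le e^{2pL}(3/4)^{11pL}\le e^{-pL}.
\]
Finally, $11p\Lambda\le G$ because $q\geq pb$. The same argument applies to $Y$.
\end{proof}

We shall compare the damage with oriented percolation, in the spirit of \cite{BD}. Let $W\le S$ be even positive integers and $z_0\in\Z^2$. A {\em block} is a point $(y,t)\in\Z^2$, and distances between blocks are taken in the maximum norm. The {\em centre} of $(y,t)$ is $z_0+\frac12(tS+yW,\,tS-yW)$. Its {\em box} is the set of pixels whose coordinates are within $S$ of the centre. Its {\em successors} are the blocks $(y',t+1)$ with $|y'-y|\le1$. A block is declared {\em open} or {\em closed} by a fixed test applied to the two colourings in its box.

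\begin{lem}
\label{L:perc}
Let $\ell$ be an integer exceeding an absolute constant, and put $\gamma=\ell^{1/4}$. Suppose that $20GS/W\le\ell^4$ and $pS\geq\gamma$. Suppose also that, for every causal pair, every box in $\N^2$ is closed with probability at most $e^{-\gamma}$. Assume that all blocks with $|y|\le t-3$ have their boxes in $\N^2$, and let $\Sigma$ be a finite set of blocks with $|y|\le(t-3)/2$. Then, for every causal pair, with probability at least $1-3e^{-\gamma/2}$ at least half of the blocks of $\Sigma$ can be reached from $(0,3)$ by a path of successors, all open, end points included.
\end{lem}

\begin{proof}
We sort the closed blocks into a hierarchy of sparse sets, a device due to G\'acs \cite{G}; see also \cite{DRS}. Put $r_0=1$, $r_{j+1}=2^j\ell^5r_j$ and $d_j=\ell^4r_j$. A block is $0$-bad if its box lies in $\N^2$ and it is closed. It is $(j+1)$-bad if within distance $r_{j+1}$ of it there are two $j$-bad blocks more than $d_j$ apart. Let $P_j$ be the supremum, over causal pairs, choices of $z_0$ and blocks, of the probability of being $j$-bad.

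Whether a block is $j$-bad is determined by the part in $\N^2$ of a square of side $L=4r_jS$ around its centre. If two blocks are more than $d_j$ apart, their centres differ by more than $d_jW/2\geq10GSr_j$ in one coordinate, say the second. Their squares are then at least $GL$ rows apart. We may assume that both meet $\N^2$. Let $j_0$ be the top row of the lower square, and $i_0$ the first column of the upper square in $\N^2$.

Apply Lemma~\ref{L:decouple} in the quadrant with corner $(i_0,j_0)$. There $\mathcal H$ contains all the noise of rows up to $j_0$, so it determines whether the lower block is $j$-bad. Given $\mathcal H$, the upper block is $j$-bad for $(\tilde X,\tilde Y)$ with probability at most $P_j$. Hence
\[
P_{j+1}\le(3r_{j+1})^4\big(P_j^2+2e^{-4\gamma r_j}\big).
\]
Since $r_j\geq(3/2)^j$ and $\log r_{j+1}\le6(j+1)^2\log\ell$, induction gives $P_j\le\exp(-\gamma(3/2)^j)$ for large $\ell$.

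Call a block {\em safe} if for every $j$ there is no $j$-bad block within distance $r_{j+1}$. A block is unsafe with probability at most $\sum_j(3r_{j+1})^2P_j\le e^{-\gamma/2}$. By Markov's inequality, with probability at least $1-3e^{-\gamma/2}$ the block $(0,3)$ and half of $\Sigma$ are safe.

It remains to join a safe $(0,3)$ to a safe $(y,t)\in\Sigma$. A $1$-Lipschitz function $f$ on $[3,t]$ with $f(3)=0$ and $f(t)=y$ defines a path $(\lfloor f(s)\rfloor,s)$, $s=3,\dots,t$. The linear function has slope at most $1/2$ in modulus and, by safety, avoids $j$-bad blocks for large $j$.

Suppose that $f$ avoids $(j+1)$-bad blocks. Among the times at which it visits a $j$-bad block, select a maximal set with gaps exceeding $r_{j+1}$. Any $j$-bad block within distance $r_{j+1}$ of a selected block is within distance $d_j$ of it. Add to $f$, at each selected time, a tent function of height $4d_j$ and half-width $r_{j+1}/2$. The tents are disjoint, they cover all visits to $j$-bad blocks, and by safety they vanish at $3$ and $t$.

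Under a tent, the new path is within distance $r_{j+1}/2+4d_j\le r_{j+1}$ of the selected block. It is also more than $d_j$ away, because the tent has height at least $3d_j$ when the times differ by at most $d_j$. So the new path avoids $j$-bad blocks. The Lipschitz constant has grown by at most $8\cdot2^{-j}/\ell$, and these increments sum to at most $1/2$. Descending to $j=0$ completes the proof.
\end{proof}

In both applications the grid is based at $o$, and $\Sigma$ consists of the blocks with $4\le t\le n/S-1$ and $|y|\le(t-3)/2$. Their boxes lie in $o+[0,n]^2$, and for $n\geq10S$ their number is at least an absolute constant times $(n/S)^2$. All blocks with $|y|\le t-3$ have their boxes in $o+(S/2,S/2)+\N^2$.

We also use Freedman's inequality \cite{F}. If a martingale $M$ has increments bounded by $R$ and conditional variances summing to at most $\sigma^2$, then
\begin{equation}
\label{E:freedman}
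\PP\Big(\max_s|M_s-M_0|\geq x\Big)\le2\exp\Big(-\frac{x^2}{2(\sigma^2+Rx)}\Big).
\end{equation}

\section{Damage spreading at small activity}
\label{S:small}

In this section $\alpha_T\geq\tau$ and $a,\pi\le\delta$, so that $b\geq\tau/2$. The positive constants $c,C$ depend on $\tau$ only and may change from line to line. We first choose a large integer $\ell$, and then take $\delta$ small in terms of $\ell$ and $\tau$. Let $m$ be an even integer in $[1/\pi,2/\pi]$, and set
\[
W=\ell^4m,\qquad S=\ell^7m.
\]

Within one copy, the {\em parent} of an occupied outgoing segment is the collinear incoming segment if that is occupied. Otherwise it is the other incoming segment, and after a birth there is none. A {\em lineage} is a sequence of occupied segments, each the parent of the next. It is {\em narrow} if its positions span at most $W$.

\begin{lem}
\label{L:lineage}
Let $e$ be occupied, with upper pixel at least $o$, and let $s\le4S$. Given $\F_e$, the expected number of lineages of $s$ steps from $e$ is at most $1$. The expected number of narrow ones is at least $3/4$, and that of the others is at most $2e^{-c\ell}$.
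\end{lem}

\begin{proof}
Given $\F_e$, the collinear successor is a child of $e$ with probability $1-q$. The perpendicular one is a child with probability $(1-p)(a+b)\pi=p(a+b)$. These numbers sum to $1-pa$. By successive conditioning, a given path is a lineage with probability $(1-pa)^s$ times its probability under a walk that changes direction with probability $\theta=p(a+b)/(1-pa)\geq c/m$ at each step. Here $(1-pa)^s\geq1-8\delta\ell^7$.

Let $\sigma_s=\pm1$ be the direction of the walk. Then $\sum_{r<s}\sigma_r+\sigma_s/(2\theta)$ is a martingale whose increments and conditional variances are bounded by $1/\theta$. It differs from the displacement in position by at most $Cm$. By (\ref{E:freedman}), the walk fails to be narrow with probability at most $2\exp(-c\theta W^2/S)\le2e^{-c\ell}$.
\end{proof}

Call a segment {\em shared} if it is occupied in both copies, and {\em private} to a copy if it is occupied in that copy only. A node is an {\em accident} if either of the following happens:
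\begin{itemize}
\item one of the copies has a corner there;
\item one incoming segment is occupied in $X$, the other is occupied in $Y$, and one of the copies splits.
\end{itemize}
Away from accidents, {\em children of private segments are private}. Indeed, let $e$ be private to $X$ and have a shared child. If $Y$ has no birth, the other incoming segment is occupied in $Y$. Then $Y$ turns or splits if the child is collinear with $e$, and $X$ does if it is not.

For a causal pair, each of the four kinds of corner has probability $ap^2$ in each copy. By Lemma~\ref{L:cone}, a node is therefore an accident with probability at most
\begin{equation}
\label{E:accident}
8ap^2+2p^2\cdot2\pi\le12\delta\pi^2.
\end{equation}

A node is {\em mixed} if it lies on both a shared segment and a segment private to $X$. The next lemma is the heart of the proof. It bounds the number of mixed nodes in a long tube in terms of its width rather than its length.

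\begin{lem}
\label{L:mixed}
For every causal pair, the expected number of mixed nodes with position in $[-5W,5W]$ and time in $[10W,S]$ is at most $C\ell^4$.
\end{lem}

\begin{proof}
Let $U$ be the set of nodes with position in $[-6W,6W]$ and time in $[10W,2S]$. A {\em founder} of a copy is a segment private to that copy whose parent in that copy is shared. Call a node {\em marked} if it is an accident or has an outgoing founder of either copy.

We first count the founders $e$ of $X$ that leave nodes of $U$. Let $D(e)$ be the number of narrow lineages of $X$ from $e$ to time $2S$. Being a founder is $\F_e$-measurable. So, by Lemma~\ref{L:lineage}, the expected number of these founders is at most $\frac43\EE\sum_eD(e)$.

The sum counts pairs $(e,g)$ in which $g$ is an occupied segment of time $2S$ with position in $[-8W,8W]$. The founders paired with a fixed $g$ lie on one narrow lineage, and between two successive ones there is an accident. Hence the sum is at most the number of such $g$, plus the number of pairs formed by an accident and a descendant at time $2S$ of one of its outgoing segments. At most $CWS$ nodes are relevant, and being an accident is $\F_{e'}$-measurable for each outgoing $e'$. Lemma~\ref{L:lineage} and (\ref{E:accident}) give
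\[
\EE\sum_eD(e)\le CWp+CWS\delta\pi^2\le C\ell^4.
\]
The same holds for $Y$. Thus $U$ contains at most $C\ell^4$ marked nodes on average.

An {\em encounter} is a collision in $X$ between a private and a shared particle. At an unmarked node every occupied outgoing segment has a parent and inherits its status. So every unmarked mixed node is an encounter.

At an unmatched encounter, with conditional probability $\alpha_T$ the private particle is the sole survivor in $X$. In $Y$ the shared particle arrives alone. It then either turns, which is an accident, or goes on, which produces a founder of $Y$. In both cases the node is marked. So $U$ contains at most $C\ell^4$ unmatched encounters on average. Call a node {\em special} if it is marked or is an unmatched encounter.

It remains to count the unmarked matched encounters $\nu$ in the tube of the statement. At such a node the two particles of $X$ cross. Relabel the nodes so that $\nu=(1,1)$. Given $\F_\nu$, Lemma~\ref{L:cone}(ii) lets us generate the rest of $X$ in the quadrant of the new pixel $(0,0)$ row by row from $Q$ and $K$. For $2\le i_1<i_2\le m$ and $2\le j\le m$, require the following of $X$ in the rectangle of nodes $[1,i_2]\times[1,j]$.
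\begin{itemize}
\item No further particle enters from the left or from below.
\item There are splits at $(i_1,1)$, $(i_2,1)$ and $(1,j)$, and no other splits, turns or births.
\item If the collision at $(i_1,j)$ is matched and the particles cross, the new colour differs from $X_{i_2,j-1}$.
\end{itemize}
The last requirement has conditional probability at least $1/2$, since $k\geq3$. So the event has probability at least
\[
\tfrac12(b\pi)^3(1-p)^{2m}(1-\pi)^{5m}(1-\pi^2)^{m^2}\geq c\pi^3.
\]
These events are disjoint and there are at least $c\pi^{-3}$ of them. Thus one of them occurs with conditional probability at least $c$.

When it does, one of $(i_1,j)$ and $(i_2,j)$ is an unmatched collision or a double death. Let $\nu'$ be the first such node. Its incoming segments descend from the two different incoming segments of $\nu$. Either some node on these two lineages is marked, or their statuses are preserved and $\nu'$ is special. In both cases we charge $\nu$ to a special node $\nu''\in U$ on one of the lineages, $\nu'$ included.

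Going back from an incoming segment of $\nu''$ along that lineage, $\nu$ is one of the first two collisions we meet. So no node is charged more than four times. The expected number of such $\nu$ is therefore at most $C$ times the expected number of special nodes in $U$, which is at most $C\ell^4$.
\end{proof}

Measure time and position from the centre of a block, and declare the block open if the following conditions hold.
\begin{description}
\item[(O1)] There is no accident in its box.
\item[(O2)] In the box, $X$ does not occupy $\ell m$ consecutive collinear segments.
\item[(O3)] Every lineage of $X$ in the box from time $0$ to time $S$ is narrow.
\item[(O4)] $X$ occupies a segment of time $S$ with position in $[-W,W]$.
\item[(O5)] For some integer $t^*\in[0,S]$, no mixed node has position in $[-5W,5W]$ and time within $3\ell m$ of $t^*$.
\end{description}
Call the block {\em damaged} if no segment of time $0$ with position in $[-2W,2W]$ is shared.

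\begin{lem}
\label{L:open}
For every causal pair, a block with box in $\N^2$ is closed with probability at most $\exp(-\ell^{1/4})$.
\end{lem}

\begin{proof}
By (\ref{E:accident}), (O1) fails with probability at most $C\delta\ell^{14}$. By (\ref{E:line}), the box contains on average at most $C\ell^{14}$ maximal runs of collinear occupied segments. Each reaches length $\ell m$ with conditional probability at most $(1-q)^{\ell m-1}\le e^{-c\ell}$, which takes care of (O2). By Lemma~\ref{L:lineage}, (O3) fails with probability at most $C\ell^7e^{-c\ell}$. For (O4) the bound is $(1-p)^{2W}$.

For (O5), let $z_s$ be the pixel of position $0$ and time $s\ell^6m$. For $0\le s<\ell$, let $U_s$ consist of the nodes with position in $[-5W,5W]$ and time between $s\ell^6m+10W$ and $(s+1)\ell^6m-10W$. The number of mixed nodes in $U_s$ is $\F_{z_{s+1}}$-measurable. By Lemmas~\ref{L:cone}(ii) and~\ref{L:mixed}, its mean given $\F_{z_s}$ is at most $C\ell^4$. If (O5) fails, each of these $\ell$ numbers is at least $\ell^5/10$. This has probability at most $(C/\ell)^\ell$.
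\end{proof}

\begin{lem}
\label{L:spread}
Let a block be open. If a lineage of segments private to $X$ runs from time $0$ to time $S$ with positions in $[-2W,2W]$, then the three successors are damaged. Such a lineage exists if the block is damaged.
\end{lem}

\begin{proof}
We claim that the segments of time $t^*$ and position in $[-4W,4W]$ that are occupied in $X$ are all private or all shared. Otherwise two consecutive ones differ in status. The staircase of pixels between them lies in one monochrome component $F$ of the box, where pixels are connected through their sides.

By (O1), no $2\times2$ square of pixels meets $F$ in exactly three, so $F$ is a rectangle. A side of $F$ that is not on the boundary of the box consists of occupied segments. Apply (O2) first to a side containing one of our two segments, and then to the two adjacent sides. All sides are thus shorter than $\ell m$, and the boundary of $F$ is an occupied circuit through both segments. This circuit has a mixed node, contrary to (O5).

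If the lineage in the statement exists, the common status is private. Consider a segment of time $S$ and position in $[-3W,3W]$ that is occupied in $X$. By (O1) its ancestry goes back to time $0$ within the box. By (O3) it passes time $t^*$ at a position in $[-4W,4W]$. It is private there, and by (O1) it stays private. So the successors are damaged.

Finally, in a damaged block the ancestry of the segment in (O4) stays in $[-2W,2W]$. It is private at time $0$, and hence throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(a)]
Condition on $\F_o$ and base the grid of blocks at $o$. Let $e$ be a discrepant segment with upper pixel $o$, say private to $X$. Let $Z$ be the number of narrow lineages of $4S$ steps from $e$ that are private throughout.

Let $e'$ be a private descendant of $e$, or $e$ itself. For $e'$ to have a shared child, either $Y$ must have a birth, or the other incoming segment must be occupied in $Y$ and some copy must turn or split. Given $\F_{e'}$, this has probability at most $\pi^2+2p\pi\le3\pi^2$. Decomposing lineages at their first shared segment and using Lemma~\ref{L:lineage}, we get
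\[
\EE Z\geq3/4-24S\pi^2\geq1/2.
\]
Distinct lineages have distinct end points, so $Z$ is bounded by a binomial variable of mean at most $C\ell^4$. By the Cauchy--Schwarz inequality, $\PP(Z>0)\geq c\ell^{-8}$.

We have $G\le C$, $S/W=\ell^3$ and $pS\geq\ell^7/2$. So Lemma~\ref{L:perc} applies in the quadrant of $o$, by Lemma~\ref{L:open}. Its event and $\{Z>0\}$ occur together with probability at least $c\ell^{-8}-3e^{-\gamma/2}$, which is positive for large $\ell$. In that case, by Lemma~\ref{L:spread}, half of the blocks of $\Sigma$ are open and damaged.

Each of these blocks contains a private lineage of $S$ steps, and a segment serves at most ten blocks. Hence $\Delta_n\geq cS(n/S)^2\geq c\ell^{-7}\pi n^2$ for $n\geq10S$. As $\ell$ depends on $\tau$ only, the proof is complete.
\end{proof}

By (O2), each of these lineages changes direction. So the update also alters of order $\pi^2n^2$ vertices, and storing whole edges rather than segments does not avoid the bound.

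\section{Damage spreading for many colours}
\label{S:many}

Now fix $\pi\in(0,1)$ and let $\alpha_T$ be small. By (\ref{E:alphaT}), $a\le4\alpha_T^2$ and $b=\alpha_T+O(\alpha_T^2)$. Edges are long and cross many others, so a direct count suffices. We shall see that, in units of $\alpha_T$, a discrepancy disappears at rate at most about $\pi$ and creates new ones at rate at least about $2p$. Since $\pi<1$, we can fix $\lambda,\mu$ with
\[
\pi<\lambda<\mu<2p.
\]

Let $\eta$ be small in terms of $\pi,\lambda,\mu$, and put $h=\lfloor\eta/\alpha_T\rfloor$. The {\em square} at $z$ consists of the nodes $z+[1,h]^2$. Let $A$ and $B$ count the discrepant vertical and horizontal segments that enter it, and $A'$ and $B'$ those that leave it. Put $\bar A=\min(A,h^{4/5})$ and $\bar B=\min(B,h^{4/5})$. Call the square {\em regular} if, in both copies and along each of the $2h$ lines through it,
\begin{itemize}
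\item the number of occupied incoming segments perpendicular to the line is within $\eta h$ of $ph$;
\item the number of matched collisions is at most $\eta h$.
\end{itemize}

\begin{lem}
\label{L:square}
There is $c=c(\pi,\eta)>0$ such that the following holds for all small $\alpha_T$ and every causal pair. The square at $z$ is irregular with probability at most $e^{-ch}$. Given the noise of all rows up to that of $z$, the probability that it is regular but violates one of
\begin{equation}
\label{E:square}
\begin{array}{l}
A'\geq(1-\lambda\eta)\bar A+\mu\eta\bar B-4h^{2/3},\\[2pt]
B'\geq(1-\lambda\eta)\bar B+\mu\eta\bar A-4h^{2/3}
\end{array}
\end{equation}
is at most $\exp(-ch^{1/3})$.
\end{lem}

\begin{proof}
Along a line, by Lemma~\ref{L:cone}, the two events counted in the definition have conditional probabilities $p$ and at most $p/(k-1)\le2\alpha_T$. The first claim follows from (\ref{E:freedman}).

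For the second, reveal the nodes of the square row by row. Let $\chi,\psi\in\{0,1\}$ indicate whether the horizontal and the vertical incoming segment are occupied in one copy. Unless there is a matched collision, the vertical outgoing segment is occupied with probability
\begin{equation}
\label{E:meanfield}
\psi+\alpha_T\chi\,\big(\pi(1-\psi)-\psi\big)+O(\alpha_T^2).
\end{equation}
Say that a line {\em changes} at a node if its occupancy does in either copy. At any node this has probability at most $4\alpha_T$.

We use three counts of changes, and their horizontal counterparts. For each, the sum of the conditional probabilities is at most $4\alpha_Th^2\le4h$. By (\ref{E:freedman}), outside an event of probability $\exp(-ch^{1/3})$, all six counts are within $h^{2/3}$ of these sums. Assume this, and assume regularity. Below, $C$ is an absolute constant.

First count the vertical lines that enter discrepant and later change. By (\ref{E:meanfield}) and $(1+\pi)p=\pi$, each line contributes at most $\eta(\pi+C\eta)$ to the sum, up to its first change. So the number $A^*$ of those that never change satisfies
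\[
A^*\geq(1-\lambda\eta)A-h^{2/3}.
\]
The same holds for the corresponding number $B^*$ of horizontal lines. If $A>\eta h$, this already gives the first line of (\ref{E:square}), so let $A\le\eta h$.

Next, let $J$ count the other vertical lines that become discrepant at some node. Consider a node without matched collisions at which the horizontal incoming segment is discrepant and the vertical line has never been so. The two probabilities (\ref{E:meanfield}) differ by $\alpha_T|\pi(1-\psi)-\psi|+O(\alpha_T^2)$. Whatever the coupling, the line becomes discrepant with at least that probability. Sum along each of the $B^*$ horizontal lines, use $\pi(1-p)+p=2p$, and discard at most $A+J+2\eta h$ nodes per line. We obtain
\[
J\geq B^*\alpha_T\big((2p-C\eta)h-J\big)-h^{2/3}.
\]
As $B^*\alpha_T\le\eta$, it follows that $J\geq\eta(2p-C\eta)B-2h^{2/3}$.

Finally, at most $4\eta J+h^{2/3}$ of these $J$ lines change again. Hence $A'\geq A^*+(1-4\eta)J-h^{2/3}$. For small $\eta$ this gives the first line of (\ref{E:square}). The second is symmetric.
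\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(b)]
Let $W=2h$ and $S=2Nh$, with $N\geq2$ to be chosen. A block with centre $z$ is now open if (\ref{E:square}) holds for the squares at $z+(ih,jh)$, $0\le i,j\le N+1$. It is damaged if $A+B\geq h^{3/4}$ for the square at $z$.

Consider the linear recursion obtained from (\ref{E:square}) by dropping the truncations and error terms. Start it with total mass $h^{3/4}$ entering the square at $z$. For $\sigma\in\{-1,0,1\}$, the mass entering the square at $z+((N+\sigma)h,(N-\sigma)h)$ is
\[
h^{3/4}\big(1+(\mu-\lambda)\eta\big)^{2N}\,\kappa_N .
\]
Here $\kappa_N$ is the probability that a fixed symmetric two-state Markov chain with positive entries spends $N+\sigma$ of $2N$ steps in its first state. It is of order $N^{-1/2}$ from either initial state. Fix $N$ so that the mass is at least $2h^{3/4}$.

For large $h$, all masses in these $2N$ steps stay below $h^{4/5}$. In an open block, the true counts are then at least the linear ones minus $O(h^{2/3})$. Thus the successors of an open damaged block are damaged. Moreover $G=O(h)$, so by Lemma~\ref{L:square} the hypotheses of Lemma~\ref{L:perc} hold with $\ell=h$ once $\alpha_T$ is small.

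Condition on $\F_o$ and base the grid at $o$. By symmetry, let the given discrepant segment be horizontal and occupied in $X$. Let $E$ be the event that at each of the next $\lceil h^{3/4}\rceil$ nodes on its line, $X$ splits and $Y$ has no occupied segment. By Lemma~\ref{L:cone}, each node succeeds with conditional probability at least $(1-2p)(b\pi-a\pi^2)$. So
\[
\PP(E)\geq\exp(-O(h^{3/4}\log h)).
\]

On $E$ the block $(0,0)$ is damaged. The event $E$ depends only on the noise of rows up to that of $o$, and $e^{-ch}/\PP(E)\to0$. By Lemma~\ref{L:square}, given $E$, with probability at least $1/2$ all squares belonging to $(0,0)$, $(0,1)$ and $(0,2)$ satisfy (\ref{E:square}). Then $(0,3)$ is damaged.

Since $E\in\F_{o+(h,0)}$ and $h\le S/2$, we may apply Lemma~\ref{L:perc} conditionally on $E$ in the quadrant of $o+(h,0)$. With probability at least $\PP(E)/4$, half of the blocks of $\Sigma$ are damaged. Each contributes its own discrepant segments, and the theorem follows.
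\end{proof}

\section{An example in which updates stay small}
\label{S:example}

Theorem~\ref{T:main} cannot be extended to all parameters with $k\geq3$.

\begin{thm}
\label{T:heal}
Let $k=3$, $\alpha_V=1/2$, and let $\pi$ be sufficiently close to $1$. There is a causal update rule whose birth move, applied as in Lemma~\ref{L:rule}, changes an expected number of pixels that is bounded uniformly in $D$ and $o$.
\end{thm}

\begin{proof}
Keep the pixels $z<o$ and give $o$ a uniform new colour. At every other pixel use the maximal coupling of the two prescribed laws in which the outcomes are independent given that they differ. This coupling is symmetric, so (\ref{E:balance}) holds for a suitable $\rho$.

We compute at $\pi=1$; the estimates have enough room to persist for nearby $\pi$. By colour symmetry take $w=1$. The vectors $16K(\cdot\mid u,v,1)$ are
\[
\begin{array}{c|ccc}
&v=1&v=2&v=3\\\hline
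u=1&(12,2,2)&(4,9,3)&(4,3,9)\\
u=2&(8,4,4)&(9,4,3)&(6,4,6)\\
u=3&(8,4,4)&(6,6,4)&(9,3,4)
\end{array}
\]
All entries are at least $2$, so the copies always differ at a pixel with probability at most $5/8$. If only $v$ differs, or by symmetry only $w$, the bound is $1/2$. This bound also holds on the axes. If $u$ differs and $w$ does not, the bound is $3/8$.

Run the coupling on all of $\N^2$. Let $L_j$ be the number of pixels in the smallest interval $[i_-,i_+]$ containing the differences in row $j$. In the row of $o$ it has a geometric tail, and after that the value $0$ is absorbing.

Suppose $L_j\geq3$. In the next row, pixels left of $i_-$ agree. Let $I$ be the length of the initial run of agreements among $i_-,i_-+1,i_-+2$, and let $I'$ be the number of differences right of $i_+$. Then $L_{j+1}\le L_j-I+I'$. Given the earlier rows, $\PP(I'\geq s)\le\frac38\,2^{1-s}$ for $s\geq1$, and
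\[
\EE I\geq\frac12\Big(1+\frac38+\frac9{64}\Big)=\frac{97}{128}>\frac34\geq\EE I'.
\]
So for small $\zeta>0$, the conditional mean of $e^{\zeta L_j}$ contracts by a fixed factor as long as $L_j\geq3$.

From $L_j\in\{1,2\}$, the next value is $0$ with probability at least $(3/8)^3$, and it is always at most $2+I'$. The expected number of visits to $\{1,2\}$ is therefore bounded, and so is the expected sum of $L_j$ over each excursion above $2$. Hence $\EE\sum_jL_j$ is bounded.
\end{proof}

\section{Summary and discussion}

We have shown that, in the ranges (a) and (b) of Theorem~\ref{T:main}, no causal rule satisfying detailed balance restores the disagreement loop principle. A birth changes a positive fraction of the mosaic ahead of it, even though the law of the edges there does not change at all. In these ranges the updates of \cite{L} are thus optimal in their class up to a constant factor, and the jump from linear to quadratic size occurs already between two and three colours.

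The thresholds $\delta_1$ and $\delta_2$ are not explicit, and we make no claim for the values $k=4$, $\alpha_V=\pi=1/2$ used for network extraction in \cite{L}. Theorems~\ref{T:main} and~\ref{T:heal} show that both quadratic and bounded update sizes occur for three colours, but the boundary between them is open. In particular, we do not know whether small activity alone forces damage to spread for every $k\geq3$ and every $\alpha_V$.

Finally, the bound concerns the size of a single update and not the mixing time. Causality is also a real restriction: for exponentially ergodic one-dimensional cellular automata with positive rates, B\'erard \cite{B21} obtains coupling from the past by going beyond single-site update functions. To keep birth and death moves small in the ranges treated here, a sampler must either look outside the preceding quadrant, as block updates do, or give up exact detailed balance for its proposals.

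\end{document}
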